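# Differential privacy for edge directions in a directed network model with covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed network, the fact that two people are connected is often less sensitive than the direction of the connection. Private analyses of the directed $\beta$-model with covariates protect both with a single budget. We give them separate budgets, $\epsilon_1$ for the presence of an edge and $\epsilon_2$ for its direction. With $n$ nodes and expected degrees of any order $D\in[1,n]$, we show that the minimax mean absolute error of the $2n$ degree parameters has order
$$
\min\Big\{1,\ \eta+\min\Big(\frac1{D\epsilon_2},\sqrt\eta\Big)+\frac1{nD\epsilon_2}\Big\},\qquad \eta=\frac1{\sqrt D}+\frac1{D\epsilon_1}.
$$
The rate has a plateau on which $\epsilon_2$ can be divided by $n$ at no cost. If the network has a pronounced hierarchy of senders and receivers, the rate $\eta$ persists until $\epsilon_2$ falls to the order of one over the number of edges. We also determine the minimax rate for the homophily parameter in the presence of a binary covariate. No bound contains a logarithmic factor.

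## 1 Introduction

Nodes of a real network differ in how many ties they send and receive, and similar nodes tend to be linked. The covariate-assisted $\beta$-model of Graham (2017), in the directed form of Yan et al. (2019), describes both features. Ties are often confidential, so one would like to fit the model under differential privacy (Dwork et al., 2006).

Karwa and Slavković (2016) estimated the undirected $\beta$-model from a noisy degree sequence. Yan (2021) treated bi-degree sequences, and Yan (2023) introduced covariates in the undirected case. Luo, Qin and Xu (2023) studied the directed model with covariates. For dense networks with bounded parameters, their consistency theorem requires a budget $\epsilon\gg\sqrt{\log n/n}$.

Minimax results are more recent. For the dense undirected model without covariates, Mandal and Nandy (2026) found the central privacy cost $1/(n\epsilon)$, up to logarithms. Cai, Chakraborty and Wang (2025) proved that a cost $1/(D\epsilon)$ is unavoidable when Bradley–Terry scores are estimated from private comparisons on an Erdős–Rényi graph of degree $D$.

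All of these works use one budget. However, the example of Luo, Qin and Xu is an advice network in a law firm. Colleagues may well know that two lawyers discuss cases, while it remains delicate which of them needed the help. This suggests a question: **how much more strongly than its presence can the direction of an edge be protected, and at what statistical price?** Unequal protection is familiar from metric privacy (Chatzikokolakis et al., 2013) and label privacy (Chaudhuri and Hsu, 2011), but we know of no answer for this model. Two features make the problem different from private ranking.

(1) *The undirected graph is informative.* Given that graph, the directions follow a Bradley–Terry model. But the graph itself depends on the scores, although it cannot distinguish them from their negatives.

(2) *Hierarchy can imitate homophily.* If directions are ignored, a difference in status between two groups can exactly cancel the effect of homophily on one-way ties.

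Our contributions are as follows. First, we construct estimators for every pair of budgets and every density. The degree parameters remain consistently estimable with a direction budget $n$ times smaller than the barrier $\epsilon\asymp1/D$ of single-budget privacy. Next, we prove matching lower bounds, which also describe the dependence on the strength of the hierarchy. Finally, we determine the price of the confounding in (2).

Section 2 gives the model, the privacy notion and the estimators. Section 3 states the results, Section 4 evaluates the rates, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model and differential privacy

### 2.1 Covariate-assisted $\beta$-model for directed networks

Let $A=(a_{ij})$ be the adjacency matrix of a directed graph without loops on $n\ge4$ nodes. Its off-diagonal entries are independent, with
$$
P(a_{ij}=1)=\frac{\rho e^{\ell_{ij}}}{1+\rho e^{\ell_{ij}}},\qquad \ell_{ij}=\alpha_i+\beta_j+Z_{ij}^T\gamma. \tag{1}
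$$
The scale $\rho\in[1/n,1]$ is known, and $D=n\rho$. The dense model is the case $\rho=1$. For a fixed $K\ge1$, we assume $\theta=(\alpha,\beta)\in\Theta=[-K,K]^{2n}$ and $\gamma\in\Gamma=[-K,K]^p$.

The covariates are public and symmetric, $Z_{ij}=Z_{ji}$, as similarity measures are. We assume
$$
\|Z_{ij}\|_\infty\le z_*,\qquad \frac1{n^4}\sum_{i,j,k,l\ \text{distinct}}z_{ijkl}z_{ijkl}^T\succeq\kappa I_p,\qquad z_{ijkl}=Z_{ij}+Z_{kl}-Z_{il}-Z_{kj}, \tag{2}
$$
with $\kappa>0$. The second condition prevents the degree parameters from absorbing a covariate. Positive constants $c,C,L$ depend only on $K,p,z_*,\kappa$, and $C_\tau$ may also depend on $\tau$. They may change from line to line.

We write $|\cdot|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. For $x\in\mathbb R^n$ and an $n\times n$ matrix $B$, put
$$
\|x\|=\frac1n\sum_i|x_i|,\qquad \|B\|=\frac1{n^2}\sum_{i,j}|B_{ij}|,\qquad \|B\|_\square=\frac1{n^2}\max_{u,u'\in[-1,1]^n}u^TBu'.
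$$
Since $(\alpha+t\mathbf1,\beta-t\mathbf1)$ and $(\alpha,\beta)$ give the same law, our loss is
$$
d(\theta,\theta')=\min_t\big(\|\alpha-\alpha'-t\mathbf1\|+\|\beta-\beta'+t\mathbf1\|\big).
$$
Reversing every edge replaces $\theta$ by $\theta^\dagger=(\beta,\alpha)$. We measure the *strength of the hierarchy* by
$$
r(\theta)=d(\theta,\theta^\dagger)=2\min_t\|\alpha-\beta-t\mathbf1\|.
$$

### 2.2 Differential privacy

A *dyad* is an unordered pair of nodes. The *skeleton* is $S=(s_{ij})=A+A^T$. It records whether each dyad is empty, one-way or mutual.

**Definition.** A mechanism $Q$ has *budgets* $(\epsilon_1,\epsilon_2)$ if, for every event $E$,

- $Q(E\mid A)\le e^{\epsilon_1}Q(E\mid A')$ whenever $A$ and $A'$ differ in one entry;
- $Q(E\mid A)\le e^{\epsilon_2}Q(E\mid A')$ whenever $A'$ is obtained from $A$ by reversing one unreciprocated edge.

The first condition is ordinary edge differential privacy. It implies the second with $\epsilon_2=2\epsilon_1$, so we take $0<\epsilon_1\le\infty$ and $0\le\epsilon_2\le2\epsilon_1$. The skeleton may be published when $\epsilon_1=\infty$, and the output depends only on the skeleton when $\epsilon_2=0$. For the Laplace release of Luo, Qin and Xu, both budgets have the same order.

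Let $\xi$ denote either $A$ or $S$. A score $q(\xi,x)$ has *resolution* $m$ if altering one dyad of $\xi$ changes it by at most $L/m$. The *exponential mechanism* with budget $\epsilon$ draws $x$ from a finite set with probability proportional to $\exp\{-m\epsilon q(\xi,x)/(2L)\}$. It is $\epsilon$-private for a change of one dyad (McSherry and Talwar, 2007). Budgets add under composition, and **a step that reads only $S$ uses no direction budget**.

An $\omega$*-net* is a maximal set whose points are at distance at least $\omega$ from each other.

### 2.3 Estimation

Let $M=M(\theta)$ have entries $e^{\alpha_i+\beta_j}$. We use three pairs of indicator matrices $(X,Y)$, all with zero diagonal. The last column below follows from (1).

| Pair | Data | $X_{ij}$ | $Y_{ij}$ | $EX_{ij}/EY_{ij}$ |
|---|---|---|---|---|
| directed | $A$ | $a_{ij}$ | $1-a_{ij}$ | $\rho e^{Z_{ij}^T\gamma}M_{ij}$ |
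| one-way | $S$ | $1\{s_{ij}=1\}$ | $1\{s_{ij}=0\}$ | $\rho e^{Z_{ij}^T\gamma}(M_{ij}+M_{ji})$ |
| mutual | $S$ | $1\{s_{ij}=2\}$ | $1\{s_{ij}=0\}$ | $\rho^2e^{2Z_{ij}^T\gamma}M_{ij}M_{ji}$ |

In each case $EY_{ij}\ge c$ for $i\ne j$.

**Tetrad estimators of $\gamma$.** Put $\nu=1$ for the directed pair and $\nu=2$ for the mutual pair. Let $m=n^2\rho^\nu$, which equals $nD$ or $D^2$ respectively, and define
$$
U_\xi(g)=\frac1{m^2}\sum_{i,j,k,l\ \text{distinct}}X_{ij}X_{kl}Y_{il}Y_{kj}\,z_{ijkl}\,e^{-\nu z_{ijkl}^Tg/2}.
$$
Say that a dyad $\{i,j\}$ is *occupied* if $X_{ij}+X_{ji}>0$. Call $\xi$ *regular* if it has at most $C_0m$ occupied dyads, and at most $C_0\sqrt m$ at any node, where $C_0$ is a large constant. With $\operatorname{ham}$ counting differing dyads, the score
$$
q(\xi,g)=\min_{\xi'\ \text{regular}}\big\{|U_{\xi'}(g)|+L\operatorname{ham}(\xi,\xi')/m\big\} \tag{3}
$$
has resolution $m$. The tetrad estimator with budget $\epsilon$ is the exponential mechanism on a $p/(m\epsilon)$-net of $\Gamma$.

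**Matrix estimators of $\theta$.** Let $W(\theta)=M$ for the directed pair and $W(\theta)=M+M^T$ for the one-way pair. Given $g\in\Gamma$, let $G(g)_{ij}=e^{-Z_{ij}^Tg}$ and
$$
q_g(\xi,W')=\big\|\rho^{-1}X\circ G(g)-Y\circ W'\big\|_\square. \tag{4}
$$
This score has resolution $nD$. The matrix estimator with budget $\epsilon$ runs the exponential mechanism on an $8/(D\epsilon)$-net of $W(\Theta)$ in the norm $\|\cdot\|$. It returns any parameter in $\Theta$ having the selected matrix.

**The estimator $\hat\theta$.** Replace any budget above 1 by 1, and proceed as follows.

1. Compute the mutual tetrad estimator $\check\gamma$ with budget $\epsilon_1/4$. Use $g=\check\gamma$ in the remaining steps.
2. Compute the one-way matrix estimator $\check\theta$ with budget $\epsilon_1/4$. Take $\check\theta$ and $\check\theta^\dagger$ as candidates.
3. If $\epsilon_2\ge1/D$, add as a third candidate the directed matrix estimator $\tilde\theta$ with budget $\epsilon_2/8$.
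4. Select $\hat\theta$ among the candidates by the exponential mechanism with the directed score (4) and budget $\epsilon_2/8$.

Steps 1 and 2 read only $S$. Hence a reversal costs at most $\epsilon_2/4$, and changing one entry costs at most $\epsilon_1/2+\epsilon_2/4\le\epsilon_1$.

**The estimator $\hat\gamma$.** Again cap the budgets at 1. If $1/D+1/(D^2\epsilon_1)\le1/(nD\epsilon_2)$, use the mutual tetrad estimator with budget $\epsilon_1$. Otherwise use the directed one with budget $\epsilon_2/2$.

Each of $\hat\theta$ and $\hat\gamma$ has budgets $(\epsilon_1,\epsilon_2)$. To release both, halve the budgets.

Several ingredients are borrowed. Tetrads come from Graham (2017) and Jochmans (2018), and scoring by the norm of an estimating function from Reimherr and Awan (2019). Formula (3) is a Lipschitz extension, as in Blocki et al. (2013) and Kasiviswanathan et al. (2013). Guédon and Vershynin (2016) used the norm $\|\cdot\|_\square$ for sparse graphs.

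## 3 Principal results

With the convention $1/0=\infty$, define
$$
\eta=\frac1{\sqrt D}+\frac1{D\epsilon_1},\qquad \varphi(r)=\eta+\min\Big\{\frac1{D\epsilon_2},\ \sqrt\eta,\ \frac\eta r\Big\},
$$
$$
\psi=\frac1{\sqrt{nD}}+\min\Big\{\frac1D+\frac1{D^2\epsilon_1},\ \frac1{nD\epsilon_2}\Big\}.
$$

### 3.1 Consistency and rates

**Theorem 1.** *For every $\tau\in(0,1)$ and $(\theta,\gamma)\in\Theta\times\Gamma$, each of the following holds with probability at least $1-\tau$, where $r=r(\theta)$:*
$$
d(\hat\theta,\theta)\le C_\tau\varphi(r)+2r\,1\{nD\epsilon_2r\le C_\tau\},\qquad |\hat\gamma-\gamma|\le C_\tau\psi.
$$

**Remark 1.** The estimator does not need to know $r$. The skeleton determines $\theta$ up to one global reversal, with error of order $\eta+\min\{\sqrt\eta,\eta/r\}$. Choosing between the two orientations is a one-bit problem, to which all the edges contribute. The last term in the first bound is the cost of getting that bit wrong. The square root has the same origin as the slow rate in symmetric two-component mixtures (Wu and Zhou, 2021).

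### 3.2 Optimality

**Theorem 2.** *Let $r\in[0,1]$. For every estimator $\hat\theta$ with budgets $(\epsilon_1,\epsilon_2)$, there is a parameter with $r(\theta)\ge r$ at which, with probability at least $1/4$,*
$$
d(\hat\theta,\theta)\ge c\min\Big\{1,\ \varphi(r)+\frac{1\{nD\epsilon_2r\le c\}}{nD\epsilon_2}\Big\}.
$$

**Remark 2.** On the class $\{r(\theta)\ge r\}$, Theorem 1 gives the same expression with $C_\tau$ in place of $c$. Taking $r=0$, the minimax rate in probability is
$$
\min\Big\{1,\ \eta+\min\Big(\frac1{D\epsilon_2},\sqrt\eta\Big)+\frac1{nD\epsilon_2}\Big\}. \tag{5}
$$
Thus $\theta$ is uniformly consistently estimable if and only if $D$, $D\epsilon_1$ and $nD\epsilon_2$ all tend to infinity. Ordinary edge privacy is the case $\epsilon_2=2\epsilon_1$, where (5) takes the familiar form $\min\{1,\eta\}$.

**Theorem 3.** *Suppose that the first covariate is $x_ix_j$ for some $x\in\{-1,1\}^n$. For every estimator $\hat\gamma$ with budgets $(\epsilon_1,\epsilon_2)$, there is a parameter at which $|\hat\gamma-\gamma|\ge c\min\{1,\psi\}$ with probability at least $1/4$.*

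**Remark 3.** Luo, Qin and Xu code binary attributes in this way in both their simulations and their data example. For such designs, $\min\{1,\psi\}$ is the minimax rate. The proof exhibits networks with different homophily in which every dyad has the same odds of being one-way rather than empty. Only mutual ties and directions can then reveal $\gamma$. There are about $D^2$ mutual ties, which explains the term $1/D$.

## 4 Numerical analyses

We evaluate the rates for $\epsilon_1\ge D^{-1/2}$, which includes every constant edge budget. The table follows from Theorems 1 and 2; no simulation is involved. In its last column $r_0\in(0,1]$ is fixed, and constants may depend on $r_0$ and $\tau$.

| Direction budget $\epsilon_2$ | Rate for all $\theta$ | Rate for $r(\theta)\ge r_0$ |
|---|---|---|
| above $D^{-1/2}$ | $D^{-1/2}$ | $D^{-1/2}$ |
| $D^{-3/4}$ to $D^{-1/2}$ | $1/(D\epsilon_2)$ | $D^{-1/2}$ |
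| $n^{-1}D^{-3/4}$ to $D^{-3/4}$ | $D^{-1/4}$ | $D^{-1/2}$ |
| $C/(nD)$ to $n^{-1}D^{-3/4}$ | $1/(nD\epsilon_2)$ | $D^{-1/2}$ |
| below $c/(nD)$ | $1$ | $1$ |

For a dense hierarchical network, the non-private rate $n^{-1/2}$ therefore survives down to $\epsilon_2\asymp n^{-2}$. With a single budget, that rate is lost below $n^{-1/2}$, and consistency is lost at $n^{-1}$.

For $\gamma$, the rate is $(nD)^{-1/2}$ when $\epsilon_2\ge(nD)^{-1/2}$. It then grows as $1/(nD\epsilon_2)$, and stays at $1/D$ for all $\epsilon_2\le1/n$. In a dense network, even perfect direction privacy leaves the rate $1/n$ unchanged.

## 5 Discussion

Directions can be protected far more strongly than edges, because the skeleton contains nearly all that is needed to estimate the hierarchy. The same fact is a warning. A one-way tie points from $i$ to $j$ with log-odds $(\alpha_i-\beta_i)-(\alpha_j-\beta_j)$. In a hierarchical network of large degree, anyone who knows the skeleton and the global orientation can estimate these odds accurately on average. A small $\epsilon_2$ does not prevent such inference.

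The use of an average loss is essential. Apply Lemma 6(ii) below to $(\alpha,\beta)=(\lambda e_1,-\lambda e_1)$ and its reversal, where $e_1$ is the first unit vector. This shows that the largest coordinate error is at least of order $\min\{1,1/(D\epsilon_2)\}$ in the worst case.

Our estimators take exponential time, and we do not know whether all the rates can be attained in polynomial time. We have not treated asymmetric covariates or limiting distributions. For designs outside Theorem 3, we claim $\psi$ only as an upper bound.

## Appendix

### A.1 Preliminary lemmas

For fixed data, call a score on a metric space with distance $\operatorname{dist}$ *$\zeta$-accurate at $x^*$* if
$$
c\operatorname{dist}(x,x^*)-\zeta\le q(x)\le C\operatorname{dist}(x,x^*)+\zeta\quad\text{for all }x.
$$
The first lemma is the standard analysis of the exponential mechanism on a net; compare Hardt and Talwar (2010).

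**Lemma 1.** *Run the exponential mechanism on $\mathcal N$, with budget $\epsilon$ and a $\zeta$-accurate score of resolution $m$.*

*(i) A point $x$ with $\operatorname{dist}(x,x^*)\ge C(\zeta+\operatorname{dist}(\mathcal N,x^*))$ is drawn with probability at most $e^{-cm\epsilon\operatorname{dist}(x,x^*)}$.*

*(ii) Let $h\ge1$ and $\omega=h/(m\epsilon)$. Suppose that $\mathcal N$ is an $\omega$-net with at most $(Ck)^h$ points within $k\omega$ of $x^*$, for every $k\ge1$. Then the output is within $C_\tau(\zeta+\omega)$ of $x^*$ with probability at least $1-\tau$.*

*Proof.* In (i), the score of $x$ exceeds that of the point of $\mathcal N$ nearest to $x^*$ by at least $c\operatorname{dist}(x,x^*)$. The probability of $x$ is at most the ratio of their weights.

In (ii), $\operatorname{dist}(\mathcal N,x^*)\le\omega$. For $k\ge C(1+\zeta/\omega)$, part (i) bounds the total probability of the distances in $[k\omega,(k+1)\omega)$ by $\{C(k+1)e^{-ck}\}^h$. Sum over $k\ge C_\tau(1+\zeta/\omega)$. ∎

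**Lemma 2.** *Either tetrad estimator with budget $\epsilon$ has error at most $C_\tau\{m^{-1/2}+1/(m\epsilon)\}$ with probability at least $1-\tau$.*

*Proof.* Write $T=X_{ij}X_{kl}Y_{il}Y_{kj}$ and $z=z_{ijkl}$. The four dyads in $T$ are distinct, hence independent. For both pairs, $EX_{ij}=\rho^\nu\lambda_i\lambda_j'e^{\nu Z_{ij}^T\gamma}EY_{ij}$, with $\lambda_i,\lambda'_j$ bounded above and below. Consequently $e^{-\nu z^T\gamma/2}ET$ is unchanged when $j$ and $l$ are exchanged, whereas $z$ changes sign. Thus $EU_\xi(\gamma)=0$. Let $H=m^{-2}\sum Tzz^T$. By (2), $cI\preceq EH\preceq CI$.

Two terms $T,T'$ are independent unless they share a dyad. If their $X$-factors lie on $b$ distinct dyads, their covariance is at most $C\rho^{\nu b}$ in absolute value. There are $O(n^4)$ pairs with $b=2$, and $O(n^6)$ dependent pairs with $b\ge3$. The covariances therefore sum in absolute value to $O(m^2+m^3)$. Since $m\ge1$,
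$$
E|U_\xi(\gamma)|^2+E|H-EH|^2\le C/m.
$$
Integrating the derivative of $U_\xi$ gives $U_\xi(\gamma)-U_\xi(g)=\bar H(g-\gamma)$, with $cH\preceq\bar H\preceq CH$. As $\Gamma$ is bounded, $|U_\xi(g)|$ is $\zeta$-accurate at $\gamma$, where $\zeta=C(|U_\xi(\gamma)|+|H-EH|)$ satisfies $E\zeta^2\le C/m$.

Next, $\xi$ is regular with probability at least $1-C/m$. The total number of occupied dyads has mean and variance $O(m)$, so Chebyshev's inequality handles it. The number at one node has mean $O(m/n)$. For large $C_0$, the Chernoff bound shows that it exceeds $C_0\sqrt m$ with probability at most $(\sqrt m/(en))^{\sqrt m}$. Since $1\le\sqrt m\le n$, the union bound over nodes is at most $\sqrt m e^{-\sqrt m}\le C/m$.

For regular data, a given dyad occurs in $O(m)$ nonzero terms of $U_\xi$. If it carries an $X$-factor, choose the other occupied dyad. If it carries a $Y$-factor, choose an occupied dyad at each endpoint. Hence, for large $L$ and regular $\xi,\xi'$,
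$$
|U_\xi(g)-U_{\xi'}(g)|\le L\operatorname{ham}(\xi,\xi')/m.
$$
So (3) equals $|U_\xi(g)|$ on regular data. Apply Markov's inequality to $\zeta$, and Lemma 1(ii) with $h=p$. If $C/m$ is not small compared with $\tau$, the assertion follows instead from the boundedness of $\Gamma$. ∎

**Lemma 3.** *(i) If $\operatorname{rank}\Delta\le4$ and all $P_{ij}\ge c_0>0$, then $\|P\circ\Delta\|_\square\ge c_0\|\Delta\|/64$.*

*(ii) For $k\ge1$, an $\omega$-separated set of matrices of rank at most 4 and norm $\|\cdot\|$ at most $k\omega$ has at most $(49k)^{8n}$ elements.*

*Proof.* By Auerbach's lemma, the column space of $\Delta$, with the norm $\|\cdot\|$, has a basis of unit vectors whose coordinate functionals have norm one. Expanding the columns in this basis gives
$$
\Delta=\sum_{l=1}^4f_lg_l^T,\qquad \|f_l\|\le1,\qquad\|g_l\|\le\|\Delta\|. \tag{6}
$$

(i) Write (6) as $\Delta_{ij}=x_i^Ty_j$ with $x_i,y_j\in\mathbb R^4$. Then $n^{-2}\sum|x_i||y_j|\le16\|\Delta\|$. Put $R_{ij}=\Delta_{ij}/(|x_i||y_j|)$, with $0/0=0$. Every product $\Delta_{ij}R_{ij}$ is nonnegative, and Cauchy–Schwarz gives
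$$
\|\Delta\|^2\le16\|\Delta\|\,n^{-2}\sum\Delta_{ij}R_{ij}.
$$
Moreover, $R$ is a sum of four matrices $uu'^T$ with $u,u'\in[-1,1]^n$. Therefore
$$
4\|P\circ\Delta\|_\square\ge n^{-2}\sum P_{ij}\Delta_{ij}R_{ij}\ge c_0\|\Delta\|/16.
$$

(ii) The unit ball of $(\mathbb R^n,\|\cdot\|)$ has a $1/(24k)$-net of size at most $(49k)^n$. Round the eight vectors $f_l$ and $g_l/(k\omega)$ to this net. This moves $\Delta$ by at most $\omega/3$, so distinct elements of the set have distinct roundings. ∎

**Lemma 4.** *Consider the directed or the one-way pair. With probability at least $1-Ce^{-n}$, simultaneously for all $g\in\Gamma$, the score $q_g$ on $(W(\Theta),\|\cdot\|)$ is $\zeta$-accurate at $W=W(\theta)$, with $\zeta=C(D^{-1/2}+|g-\gamma|)$.*

*Proof.* Since $\rho^{-1}EX\circ G(\gamma)=EY\circ W$, the matrix in (4) equals
$$
\rho^{-1}X\circ\{G(g)-G(\gamma)\}+\rho^{-1}(X-EX)\circ G(\gamma)-(Y-EY)\circ W'+EY\circ(W-W'). \tag{7}
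$$
For fixed sign vectors $u,u'$, the quantity $u^T\{(X-EX)\circ G(\gamma)\}u'$ is a sum over dyads of independent, bounded, centered variables. Their total variance is $O(nD)$. Bernstein's inequality bounds the sum by $Cn\sqrt D$ outside an event of probability $e^{-3n}$. A union bound over the $4^n$ pairs $(u,u')$ shows that the second term of (7) has norm $\|\cdot\|_\square$ at most $CD^{-1/2}$. In the same way, $\|Y-EY\|_\square\le Cn^{-1/2}$.

Taking $u=u'=\mathbf1$ also gives $\sum X_{ij}\le CnD$. Hence the first term has norm at most $C|g-\gamma|$. The third has norm at most $C\|Y-EY\|_\square$, because $W'$ is a sum of at most two rank-one matrices with bounded factors.

Finally, replacing $EY$ by $P=EY+I$ changes the norm of the fourth term by $O(1/n)$. Since $c\le P_{ij}\le1$ and $\operatorname{rank}(W-W')\le4$, Lemma 3(i) gives
$$
c\|W-W'\|\le\|P\circ(W-W')\|_\square\le\|W-W'\|.\qquad∎
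$$

The next lemma quantifies what the skeleton determines.

**Lemma 5.** *Let $\theta,\theta'\in\Theta$ have matrices $M,M'$.*

*(i) $c\,d(\theta,\theta')\le\|M-M'\|\le C\,d(\theta,\theta')$.*

*(ii) If $\delta=\|M+M^T-M'-M'^T\|$, then*
$$
\min\{d(\theta',\theta),d(\theta'^\dagger,\theta)\}\le C\big(\delta+\min\{\sqrt\delta,\ \delta/r(\theta)\}\big).
$$

*Proof.* Write $M=xy^T$, where $x_i=e^{\alpha_i+t}$ and $y_i=e^{\beta_i-t}$, with $t$ chosen so that $x$ and $y$ have the same mean. Then $|t|\le K$, so all their entries lie in $[e^{-2K},e^{2K}]$. Define $x',y'$ likewise. Taking logarithms,
$$
d(\theta,\theta')\le C(\|x-x'\|+\|y-y'\|),\qquad \|x-y\|\ge c\,r(\theta). \tag{8}
$$

(i) The vectors $x$ and $y$ are the row and column means of $M$, divided by the square root of its grand mean. They are thus Lipschitz functions of $M$, and (8) gives the first inequality. The second holds because the exponential is Lipschitz on bounded sets.

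(ii) Put $x_\pm=x\pm y$ and $W=M+M^T$. The vector $x_+$ is the vector of row means of $W$, multiplied by $(2/\bar W)^{1/2}$, where $\bar W$ is the grand mean. Also $x_-x_-^T=x_+x_+^T-2W$. Hence, with $a=x_--x_-'$ and $b=x_-+x_-'$,
$$
\|x_+-x_+'\|\le C\delta,\qquad \|ab^T+ba^T\|=2\|x_-x_-^T-x_-'x_-'^T\|\le C\delta.
$$

We claim that $\|ab^T+ba^T\|\ge\frac23\|a\|\|b\|$. Normalize so that $\|a\|=\|b\|=1$, and let $u,u'$ be the sign vectors of $a,b$. Set $\mu=u^Tb/n$ and $\mu'=u'^Ta/n$, both in $[-1,1]$. Testing the matrix against $(u,u)$ and $(u,u')$ bounds its norm below by
$$
\max\{2|\mu|,\ 1+\mu\mu'\}\ge\max\{2|\mu|,\ 1-|\mu|\}\ge2/3.
$$

Thus $\|a\|\|b\|\le C\delta$. The larger of $\|a\|,\|b\|$ is at least $\|x_-\|\ge c\,r(\theta)$, so the smaller is at most $C\min\{\sqrt\delta,\delta/r(\theta)\}$. Replacing $\theta'$ by $\theta'^\dagger$ fixes $x_+'$ and exchanges $a$ and $b$. Now apply (8). ∎

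### A.2 Proof of Theorem 1

Capping the budgets at 1 changes $\varphi$ and $\psi$ by at most a constant factor. We may assume that $n$ is large in terms of $\tau$. Otherwise $\varphi\ge n^{-1/2}$ and $\psi\ge1/n$ are bounded below, and the claims are trivial.

The bound for $\hat\gamma$ is Lemma 2, with $m=D^2$ or $m=nD$.

For $\hat\theta$, we discard a bounded number of events, each of probability at most $\tau/10$. Lemma 2 gives
$$
|\check\gamma-\gamma|\le C_\tau\{1/D+1/(D^2\epsilon_1)\}\le C_\tau\eta.
$$
Lemma 4 is uniform in $g$, so both versions of $q_{\check\gamma}$ are $C_\tau\eta$-accurate. By Lemma 3(ii), we may apply Lemma 1(ii) with $h=8n$ and $m=nD$.

In Step 2 this gives $\|W(\check\theta)-W(\theta)\|\le C_\tau\eta$. By Lemma 5(ii), one of $\check\theta,\check\theta^\dagger$ is within $C_\tau(\eta+\min\{\sqrt\eta,\eta/r\})$ of $\theta$.

If Step 3 is run, the same argument and Lemma 5(i) give $d(\tilde\theta,\theta)\le C_\tau\{\eta+1/(D\epsilon_2)\}$. If it is skipped, then $1/(D\epsilon_2)>1$, and every candidate satisfies this bound trivially. In either case, the best candidate is at distance $d_0\le C_\tau\varphi(r)$ from $\theta$.

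By Lemmas 1(i) and 5(i), a candidate at distance $d_1\ge C_\tau\varphi(r)$ is selected in Step 4 with probability at most $\exp(-cnD\epsilon_2d_1)$.

- If $\epsilon_2\ge1/D$, then $nD\epsilon_2d_1\ge nd_1\ge C_\tau\sqrt n$. So this probability is negligible, and $d(\hat\theta,\theta)\le C_\tau\varphi(r)$.
- If $\epsilon_2<1/D$, there are only two candidates. The second is within $d_0$ of $\theta^\dagger$, so $|d_1-r|\le d_0$. When $r$ is at most a large multiple of $\varphi(r)$, both candidates satisfy the asserted bound. Otherwise $r/2\le d_1\le2r$, and the second is selected with probability at most $\exp(-cnD\epsilon_2r)$. This is at most $\tau/10$ unless $nD\epsilon_2r\le C_\tau$, in which case the term $2r$ covers the error. ∎

### A.3 Proofs of Theorems 2 and 3

For $i<j$, put
$$
t_{ij}=\rho e^{(\ell_{ij}+\ell_{ji})/2},\qquad w_{ij}=\frac{\ell_{ij}-\ell_{ji}}2,\qquad f_{ij}=\log(t_{ij}\cosh w_{ij}).
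$$
The states $s_{ij}=0,1,2$ have probabilities proportional to $1,\ 2e^{f_{ij}},\ t_{ij}^2$. Given $s_{ij}=1$, the direction has log-odds $2w_{ij}$.

Fix two parameter values, and let $\Delta$ now denote the difference of a quantity between them. Let $\mathrm{TV}$ be the total variation distance between the resulting output laws of a mechanism with budgets $(\epsilon_1,\epsilon_2)$. The next lemma adapts the coupling method of Acharya, Sun and Zhang (2021) to two budgets.

**Lemma 6.** *(i) With sums over $i\ne j$,*
$$
\mathrm{TV}\le C\min\Big\{\Big(\rho\sum(\Delta\ell_{ij})^2\Big)^{1/2},\ \epsilon_1\rho\sum|\Delta\ell_{ij}|\Big\}.
$$
*(ii) With sums over $i<j$,*
$$
\begin{aligned}
\mathrm{TV}\le{}&C\min\Big\{\Big(\sum\big[\rho(\Delta f_{ij})^2+\rho^2(\Delta\log t_{ij})^2\big]\Big)^{1/2},\ \epsilon_1\sum\big[\rho|\Delta f_{ij}|+\rho^2|\Delta\log t_{ij}|\big]\Big\}\\
&+C\epsilon_2\rho\sum|\Delta w_{ij}|.
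\end{aligned}
$$

*Proof.* Changing one entry moves the output law by at most $\epsilon_1$ in total variation, and a reversal moves it by at most $\epsilon_2$. Under any coupling of two random graphs, the output laws are therefore at distance at most $\epsilon_1$ times the expected number of differing entries. If the coupled skeletons agree, the distance is also at most $\epsilon_2$ times the expected number of reversals.

The two laws of $a_{ij}$ have Kullback–Leibler divergence at most $C\rho(\Delta\ell_{ij})^2$ and total variation distance at most $C\rho|\Delta\ell_{ij}|$. Pinsker's inequality and entrywise coupling prove (i).

For (ii), introduce an intermediate law. It draws the skeleton from the second parameter, and then the directions from the first.

The law of $s_{ij}$ is an exponential family with natural parameter $(f_{ij}+\log2,\,2\log t_{ij})$. Along the segment between the two natural parameters, $P(s_{ij}=1)\le C\rho$ and $P(s_{ij}=2)\le C\rho^2$. Hence the two brackets in (ii) bound, up to constants, the divergence and the total variation distance of one skeleton dyad.

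The first and intermediate laws have the same conditional law given the skeleton. Pinsker's inequality, or a dyadwise coupling with shared directions, bounds the distance between their output laws by the minimum in (ii).

The intermediate and second laws can be coupled with identical skeletons. Dyad $\{i,j\}$ is then reversed with probability at most $C\rho|\Delta w_{ij}|$, which gives the last term. ∎

**Proof of Theorem 2.** Let $x_i=1$ for $i\le n/2$ and $x_i=-1$ otherwise, and put $N=\lfloor n/4\rfloor$. For $\sigma\in\{-1,1\}^N$ and $0<\delta\le1/2$, take
$$
\gamma=0,\qquad \alpha=-\beta=\frac r2x+\delta\sum_{k=1}^N\sigma_k(e_{2k-1}-e_{2k}),
$$
where the $e_i$ are the unit vectors. These parameters lie in $\Theta$. Applying convexity within each perturbed pair gives
$$
r(\theta)=4\min_t\|\alpha-t\mathbf1\|\ge2r\min_t\|x-t\mathbf1\|\ge r.
$$

Here $t_{ij}=\rho$, $\ell_{ij}=w_{ij}=\alpha_i-\alpha_j$, and $|w_{ij}|\le r+2\delta$. Flipping one $\sigma_k$ affects at most $2n$ dyads. On these, $|\Delta w_{ij}|\le4\delta$. Since $|\tanh w|\le|w|$, we also have $|\Delta f_{ij}|\le4\delta(r+2\delta)$. Because $\min\{\sqrt D,D\epsilon_1\}\le2/\eta$, the two parts of Lemma 6 give
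$$
\mathrm{TV}\le C\delta/\eta\qquad\text{and}\qquad \mathrm{TV}\le C\delta(r+\delta)/\eta+CD\epsilon_2\delta.
$$
The first bound is at most $1/4$ for $\delta=c\min\{1,\eta\}$. The second is at most $1/4$ for $\delta=c\min\{1,1/(D\epsilon_2),\sqrt\eta,\eta/r\}$. Take the larger of these two values, so that $\delta\ge c\min\{1,\varphi(r)\}$.

We now use Assouad's argument. Estimate $\sigma_k$ by the sign of $\hat\alpha_{2k-1}-\hat\alpha_{2k}$, and let $J$ be the number of mistakes. Whatever the shift $t$, a mistake contributes at least $2\delta$ to $\sum_i|\hat\alpha_i-\alpha_i-t|$. Thus $d(\hat\theta,\theta)\ge2\delta J/n$.

For uniformly random $\sigma$, each sign is wrong with probability at least $(1-1/4)/2=3/8$. Since $J\le N$, this implies $P(J\ge N/8)\ge1/4$. Hence, for some $\sigma$, the error is at least $c\min\{1,\varphi(r)\}$ with probability at least $1/4$.

For the remaining term, compare $\theta=(\lambda x,-\lambda x)$ with $\theta^\dagger$, where $\gamma=0$ and $\lambda=\min\{1,c/(nD\epsilon_2)\}$. Now $\Delta f_{ij}=\Delta\log t_{ij}=0$, so Lemma 6(ii) gives $\mathrm{TV}\le CnD\epsilon_2\lambda\le1/2$. Also $r(\theta)=d(\theta,\theta^\dagger)\ge2\lambda$, and $\lambda\ge r$ whenever $nD\epsilon_2r\le c$. At one of the two parameters, the error is at least $\lambda$ with probability at least $(1-\mathrm{TV})/2\ge1/4$. The larger of the two lower bounds proves the theorem. ∎

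**Proof of Theorem 3.** Changing only $\gamma_1$ by $\delta$ gives $\mathrm{TV}\le C\sqrt{nD}\,\delta$, by Lemma 6(i). The two-point argument just used yields the term $(nD)^{-1/2}$.

For $\lambda\in[1/4,1/2]$, put $g(\lambda)=\frac12\log\cosh2\lambda$ and
$$
\gamma=(g(\lambda),0,\dots,0)^T,\qquad \alpha_i=-\tfrac12g(\lambda)+\lambda x_i,\qquad \beta_i=-\tfrac12g(\lambda)-\lambda x_i.
$$
These parameters lie in $\Theta\times\Gamma$. If $x_i=x_j$, then $t_{ij}=\rho$ and $w_{ij}=0$. If $x_i\ne x_j$, then $t_{ij}=\rho/\cosh2\lambda$ and $w_{ij}=\pm2\lambda$. Thus $f_{ij}=\log\rho$ for every dyad and every $\lambda$.

Compare $\lambda=1/4$ with $\lambda=1/4+\delta$, where $\delta\le1/4$. Then $|\Delta\gamma_1|\ge\delta\tanh(1/2)$ and $\Delta f_{ij}=0$, while $|\Delta\log t_{ij}|$ and $|\Delta w_{ij}|$ are at most $2\delta$. Lemma 6(ii) gives
$$
\mathrm{TV}\le C\delta\min\{D,D^2\epsilon_1\}+CnD\epsilon_2\delta.
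$$
This is at most $1/2$ for
$$
\delta=c\min\Big\{1,\ \frac1D+\frac1{D^2\epsilon_1},\ \frac1{nD\epsilon_2}\Big\}.
$$
A second application of the two-point argument completes the proof. ∎
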